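\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theo}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}

\title{Utility and Privacy of Dynamically Private Projected SGD:\\ Short Proofs and Necessary Corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The D2P2-SGD optimizer of Jiang et al.\ combines per-sample gradient normalization, Gaussian random projection and decaying noise. We give a short proof of its non-convex convergence rate $\mathcal O(1/\sqrt K+\ln K/K^{1.5}+\sigma+\gamma)$ under the original assumptions. The proof uses one variance computation and Jensen's inequality. It has no case analysis or step size restriction, and it yields the optimal coefficient of $\sigma$. The three numbered theorems of Jiang et al.\ cannot be proved exactly as printed: we give a counterexample to each. We prove corrected versions of all three from first principles and give conditions under which the printed bounds follow.
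\end{abstract}

\section{Introduction}
A trained model can reveal its training data. Private optimizers limit this by bounding the contribution of each example and adding noise~\cite{abadi}. Jiang et al.~\cite{jiang} proposed one such optimizer, D2P2-SGD, which adds noise of decreasing variance in a random subspace. They state a privacy theorem, a convex utility theorem and a non-convex utility theorem, which we call J1, J2 and J3. We regard J3 and its rate corollary as the main result, since they cover general smooth objectives, and we treat J1 and J2 as well.

\medskip\noindent\textbf{Related Works.}
Yang et al.~\cite{yang} analyze private SGD with per-sample normalization under an almost sure bound on the gradient noise, treating large and small gradients separately. Bu et al.~\cite{bu} assume symmetric noise. For clipping under bounded variance, Koloskova et al.~\cite{koloskova} determine the order of the bias, and Gaponov et al.~\cite{gaponov} treat momentum methods in general norms. Both distinguish several regimes, and both obtain a smaller bias for large thresholds, which we do not pursue. Das et al.~\cite{das} study convex losses with a bias controlled by the individual losses at the optimum, a measure that we borrow. Recent work also covers normalization for overparameterized models~\cite{lobanov} and normalization or clipping applied after projection~\cite{omiya,mulrooney}.

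The closest argument is the usual one for normalized SGD~\cite{cutkosky}. It rests on an inequality such as $\langle u,v/\|v\|\rangle\ge\|u\|-2\|v-u\|$ (see~\cite{yang}), followed by a telescoping sum. Jiang et al.\ follow this plan, and so do we. We replace its last triangle inequality by Jensen's inequality, as in Mallows' proof that a mean and a median differ by at most one standard deviation~\cite{mallows}. The Gaussian moments we use are familiar from random-direction methods~\cite{nesterov}.

For privacy we use the moments method of Abadi et al.~\cite{abadi}, the standard coupling of fixed-size batches~\cite{wang,birrell}, and a tail bound on the projected sensitivity as in~\cite{rakoto,li}. Our first counterexample adapts the two-point examples of~\cite{chen,koloskova}. The question we address is:

\begin{center}
\textit{Which guarantees of D2P2-SGD are true, and how little is needed to prove them?}
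\end{center}

\noindent\textbf{Contributions.} Table~\ref{tab} summarizes the answer.
\begin{enumerate}
\item We prove the non-convex rate at full strength from two short lemmas. Writing the update as an average of independent vectors removes the matrix norm estimates and the cited projection results in~\cite{jiang}. Working with one sample at a time removes the need to compare normalized averages with averages of normalized vectors.
\item We prove corrected convex and privacy theorems. The privacy proof includes its own bound for the subsampled Gaussian mechanism.
\item We show that J1, J2 and J3 are false as printed, so some correction to each is unavoidable.
\end{enumerate}

\begin{table}[ht]
\centering
\caption{The statements of~\cite{jiang} and their counterparts here.}\label{tab}
\begin{tabular}{lll}
\toprule
Statement & As printed & Proved here\\
\midrule
J1 (privacy) & false for very small $\delta$ & Theorem~\ref{t1}\\
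J2 and the convex rate & false & Theorem~\ref{t2}, Corollary~\ref{c1} (extra hypothesis)\\
J3 (non-convex bound) & false in its dependence on $B$ and $p$ & Theorem~\ref{t3} (no extra hypothesis)\\
The non-convex rate & true & Corollary~\ref{c2} (full strength)\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Formulation and Preliminaries}
For a dataset $\D$ of $n$ records, the objective is
\[
f(x)=\frac1n\sum_{s\in\D}f(x,s),\qquad x\in\R^d .
\]
Norms are Euclidean. Two datasets are neighbors if one arises from the other by replacing one record.

\begin{definition}
A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-differentially private if
$\Pr[\mathcal M(\D)\in E]\le e^\varepsilon\Pr[\mathcal M(\D')\in E]+\delta$
for all neighbors $\D,\D'$ and all events $E$.
\end{definition}

Fix $\gamma>0$ and write $\phi(v)=v/(\|v\|+\gamma)$ for the normalization of~\cite{yang,bu}. The first lemma handles normalization, and the second handles projection and noise together.

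\begin{lemma}\label{l1}
If $\E v=u$ and $\E\|v-u\|^2\le\sigma^2$, then $\langle u,\E\phi(v)\rangle\ge\|u\|-\sigma-\gamma$.
\end{lemma}
\begin{proof}
Since $\|\phi(v)\|\le1$ and $\langle v,\phi(v)\rangle=\|v\|-\gamma\|\phi(v)\|$,
\[
\langle u,\phi(v)\rangle=\langle v,\phi(v)\rangle-\langle v-u,\phi(v)\rangle\ge\|v\|-\gamma-\|v-u\|.
\]
Take expectations. Jensen's inequality gives $\E\|v\|\ge\|u\|$ and $\E\|v-u\|\le\sigma$.
\end{proof}

\begin{lemma}\label{l2}
Fix $g\in\R^d$. Let $z_i\sim\N(0,I_d)$ and $e_i\sim\N(0,\tau^2)$, $1\le i\le p$, be independent, and put
$w=\frac1p\sum_i z_i(\langle z_i,g\rangle+\sqrt p\,e_i)$. Then
\[
\E w=g,\qquad \E\|w\|^2=\Big(1+\frac{d+1}p\Big)\|g\|^2+d\tau^2 .
\]
\end{lemma}
\begin{proof}
Rotate $g$ onto the first axis. A standard Gaussian has fourth moment $3$, so each summand has mean $g$ and second moment $(d+2)\|g\|^2+dp\tau^2$. Averaging $p$ independent copies divides the variance by $p$.
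\end{proof}

\section{Algorithm and Main Results}
\subsection{Algorithmic Framework}
Fix a starting point $x_1$ independently of the data. In round $k=1,\dots,K$, D2P2-SGD independently draws a uniform batch $\mathcal B_k$ of $B$ distinct records, a $d\times p$ matrix $A_k$ with independent $\N(0,\sigma_A^2)$ entries, and $\epsilon_k\sim\N(0,\sigma_\epsilon^2I_p/k)$. It sets
\begin{equation}\label{alg}
g_k=\frac1B\sum_{s\in\mathcal B_k}\phi(\nabla f(x_k,s)),\qquad
y_k=\frac1{\sqrt p}A_k^\top g_k+\epsilon_k,\qquad
x_{k+1}=x_k-\alpha A_ky_k ,
\end{equation}
and it returns $x_K$. We write $\bar x_K=\frac1K\sum_{k=1}^Kx_k$ and
\[
\eta=\alpha\sqrt p\,\sigma_A^2,\qquad
\nu=\frac{\sigma_\epsilon^2(1+\ln K)}{\sigma_A^2K},\qquad
V=1+\frac{d+1}p+d\nu .
\]

Expanding $A_ky_k$ over the columns of $A_k$ gives $x_{k+1}=x_k-\eta w_k$, where $w_k$ is the vector of Lemma~\ref{l2} with $g=g_k$ and $\tau^2=\sigma_\epsilon^2/(k\sigma_A^2)$. Let $\E_k$ denote expectation given the rounds before $k$. Since $\|g_k\|\le1$ and $\sum_{k\le K}1/k\le1+\ln K$,
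\begin{equation}\label{mom}
\E_kw_k=\E_kg_k=\frac1n\sum_{s\in\D}\phi(\nabla f(x_k,s)),\qquad
\sum_{k=1}^K\E\|w_k\|^2\le KV .
\end{equation}
The utility proofs use nothing else about the algorithm. By~\eqref{mom} the iterates have finite second moments, so the expectations in those proofs are finite.

\subsection{Main Results}
We keep the two assumptions of~\cite{jiang}. The theorems are proved in the appendix.

\begin{assumption}\label{a1}
$\nabla f$ is $L$-Lipschitz, and $f$ attains its minimum $f^*$ at a point $x^*$.
\end{assumption}
\begin{assumption}\label{a2}
$\frac1n\sum_{s\in\D}\|\nabla f(x,s)-\nabla f(x)\|^2\le\sigma^2$ for every $x$.
\end{assumption}

In our notation, J1 asserts that for some constants $C_1,C_2>0$ and every $\delta>0$, the algorithm is $(\varepsilon,\delta)$-differentially private whenever
\begin{equation}\tag{J1}
\varepsilon\le\frac{C_1B^2K}{n^2},\qquad \sigma_\epsilon^2\ge\frac{C_2B^2K^2\ln(1/\delta)}{n^2\varepsilon^2}.
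\end{equation}
For $\alpha\le1/(2L)$, the two utility claims, the first for convex $f$, are
\begin{align}
\E f(\bar x_K)-f^*&\le(1+\gamma)\Big[\frac{\|x_1-x^*\|^2}{2\eta K}+\frac\eta2\big(p\nu+\sqrt p\,d^2\big)\Big],\tag{J2}\\
\min_{k\le K}\E\|\nabla f(x_k)\|&\le\frac{f(x_1)-f^*}{\eta K}+L\eta\big(p\nu+d^2\big)+\frac{2\sigma}{\sqrt B}+\gamma.\tag{J3}
\end{align}
The appendix of~\cite{jiang} restates J3 with $2\sigma$ in place of $2\sigma/\sqrt B$. We call that version J3$'$. To compare bounds we use
\begin{equation}\label{cmp}
\nu\le d-2\quad\Longrightarrow\quad V\le d+2+d(d-2)\le d^2 .
\end{equation}
The hyperparameters listed in~\cite{jiang} are $\sigma_\epsilon=3$ and $\sigma_A=1$. They give $\nu\le9$, so~\eqref{cmp} applies to them for all $d\ge11$.

Jiang et al.\ also assume that the mini-batch gradient is unbiased. Before normalization this is automatic, and that is how we read it. They use the same symbol for the normalized average, however, so we also consider the much stronger reading
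\begin{equation}\tag{U}
\E_kg_k=\nabla f(x_k)\quad\text{for the $g_k$ in~\eqref{alg}}.
\end{equation}
We assume (U) only where we say so.

\begin{theo}[Privacy]\label{t1}
Let $0<\delta<1$, $q=B/n$, $\Lambda=\ln(2/\delta)$, $\kappa=1+\ln(4K/\delta)/p$ and $C=10^5$. If
\[
0<\varepsilon\le\min\{q^2K,\Lambda\}\qquad\text{and}\qquad
\sigma_\epsilon^2\ge\frac{C\kappa\sigma_A^2K^2\Lambda}{n^2\varepsilon^2},
\]
then the whole sequence of iterates is $(\varepsilon,\delta)$-differentially private.
\end{theo}

This gives J1, with $C_1=1$ and $C_2=4C$, whenever $\sigma_A\le1$, $\varepsilon\le\Lambda$ and $4Ke^{-pB^2}\le\delta\le1/2$. Indeed, $\kappa\le2B^2$ and $\Lambda\le2\ln(1/\delta)$ in that range. When $p\ge\ln(4K/\delta)$, the factor $B^2$ in the noise requirement is unnecessary.

\begin{theo}[Utility for convex functions]\label{t2}
Let $f$ be convex with minimizer $x^*$, and put
\[
R=\frac{\|x_1-x^*\|^2}{2\eta K}+\frac{\eta V}2 .
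\]
\begin{enumerate}
\item[(a)] If \textnormal{(U)} holds, then $\E f(\bar x_K)-f^*\le R$.
\item[(b)] Suppose instead that every $f(\cdot,s)$ is convex, bounded below and has gradients of norm at most $G$. Put $\Gamma=f^*-\frac1n\sum_s\inf_xf(x,s)$. Then $\E f(\bar x_K)-f^*\le(G+\gamma)R+G\Gamma/\gamma$.
\end{enumerate}
\end{theo}

For $\nu\le d-2$, this gives J2 in case (a), and in case (b) with $G\le1$ and $\Gamma=0$. The condition $\Gamma=0$ says that the losses share a minimizer. In both corollaries below, all parameters other than $K$ and $\alpha$ are fixed, and the proof is substitution into the theorem.

\begin{corollary}\label{c1}
Let $\alpha\propto1/\sqrt K$. In case (a), and in case (b) with $\Gamma=0$,
\[
\E f(\bar x_K)-f^*=\mathcal O\Big(\frac1{\sqrt K}+\frac{\ln K}{K^{1.5}}\Big).
\]
\end{corollary}

The main result needs no additional hypothesis.

\begin{theo}[Utility for non-convex functions]\label{t3}
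Under Assumptions~\ref{a1} and~\ref{a2}, for every $\alpha>0$ and $K\ge1$,
\[
\min_{k\le K}\E\|\nabla f(x_k)\|\le\frac1K\sum_{k=1}^K\E\|\nabla f(x_k)\|\le\frac{f(x_1)-f^*}{\eta K}+\frac{L\eta V}2+\sigma+\gamma .
\]
If $g_k$ in~\eqref{alg} is replaced by $\phi\big(\frac1B\sum_{s\in\mathcal B_k}\nabla f(x_k,s)\big)$, the bound holds with $\sigma/\sqrt B$ in place of $\sigma$.
\end{theo}

\begin{corollary}\label{c2}
Under Assumptions~\ref{a1} and~\ref{a2}, if $\alpha\propto1/\sqrt K$, then
\[
\min_{k\le K}\E\|\nabla f(x_k)\|\le\mathcal O\Big(\frac1{\sqrt K}+\frac{\ln K}{K^{1.5}}\Big)+\sigma+\gamma .
\]
\end{corollary}

This is Corollary~2 of~\cite{jiang} with explicit bias. For $\nu\le d-2$, Theorem~\ref{t3} also gives J3$'$ for D2P2-SGD, and it gives J3 for the variant that normalizes after averaging.

\section{Counterexamples}
Each of the following examples isolates one step in the proofs of~\cite{jiang}.

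\medskip\noindent\textbf{Impact of $B$.}
The proofs of J2 and J3 interchange normalization and averaging. In fact, \eqref{mom} shows that the mean update does not depend on $B$.

\begin{proposition}\label{p1}
J2, its rate corollary and J3 fail for every $d$ and $p$. Moreover, for any batch size, the term $\sigma+\gamma$ in Corollary~\ref{c2} cannot be replaced by $a\sigma+b\gamma$ with constants $a<1$ and $b$.
\end{proposition}
\begin{proof}
Write $t$ for the first coordinate of $x$, and let $f(x,s)=\sqrt{1+t^2}+st$. Choose $c>1$ and a rational $\theta\in(\frac12,1)$. Give a fraction $\theta$ of the records the value $s=-c$, and give the others $s=c\theta/(1-\theta)$. Then $f(x)=\sqrt{1+t^2}$ is convex, $L=1$ and $\sigma^2=c^2\theta/(1-\theta)$.

At every point, the mean normalized gradient has first coordinate at most $-\beta$, where
\[
\beta=\theta\,\frac{c-1}{c-1+\gamma}-(1-\theta).
\]
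Suppose $\beta>0$ and take $\eta=1/\sqrt K$, so that $\alpha\le1/2$ for large $K$. Let $V_1\ge V$ be the value of $V$ at $K=1$. By~\eqref{mom},
\[
t_k\ge t_1+\beta\eta(k-1)+M_k ,
\]
where $M_k$ is a centered martingale with $\E M_k^2\le\eta^2KV\le V_1$. Hence
\[
\E f(\bar x_K)-f^*\ge t_1-1+\frac{\beta(K-1)}{2\sqrt K}\longrightarrow\infty .
\]
For $t_1>0$, Chebyshev's inequality gives $\Pr[t_k<t_1/2]\le4V_1/t_1^2$. Given $\zeta>0$, we can therefore fix $t_1$ so large that $\min_k\E\|\nabla f(x_k)\|\ge1-\zeta$ for all $K$ and $B$.

Take $\theta=3/4$, $\gamma=0.01$, $c=1.01$ and $B=1024$, so that $\beta=1/8$. As $K\to\infty$, the right side of J2 tends to $0$, and that of J3 tends to a number below $0.12$. This refutes the three claims.

For the last assertion, let $\theta\downarrow\frac12$ and $c\downarrow1$, and let $\gamma\downarrow0$ fast enough to keep $\beta>0$. Then $a\sigma+b\gamma\to a<1$.
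\end{proof}

\noindent\textbf{Impact of $p$.}
The same proofs use $\E A_k^\top A_k=p\sigma_A^2I$, whereas this expectation is $d\sigma_A^2I_p$. This explains the term $p\nu$ in place of $d\nu$. The large term $d^2$ does not always compensate.

\begin{proposition}\label{p2}
J2, J3 and J3\/$'$ can fail when all records have the same loss. J2 and J3 can also fail under \textnormal{(U)}.
\end{proposition}
\begin{proof}
Let $d\to\infty$, with
\[
p=\sigma_A=\alpha=1,\quad \gamma=0.01,\quad K=d^3,\quad \sigma_\epsilon=d^{2.6},\quad \|x_1\|=r=d^{2.5}.
\]
Let $f(x)=\frac14\sqrt{r^2+\|x\|^2}$. It is convex with $L=1/(4r)$, and $\nu=\mathcal O(d^{2.2}\ln d)$. Thus the right side of J2 is $\mathcal O(d^{2.2}\ln d)$, and all terms of J3 other than the bias tend to $0$.

Each of the points $x_2,\dots,x_K,\bar x_K$ has the form
\[
x_1-\sum_{j<K}c_jA_jA_j^\top g_j-\sum_{j<K}c_j\epsilon_jA_j
\]
with deterministic $c_j\in[0,1]$ and $c_1\ge\frac12$. By Lemma~\ref{l2}, the vectors $A_jA_j^\top g_j-g_j$ are martingale differences with second moment at most $d+1$. So the first sum has expected norm at most $K+\sqrt{K(d+1)}=\mathcal O(d^3)$.

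Given the scalars $\epsilon_j$, the second sum is a centered isotropic Gaussian with coordinate variance at least $\epsilon_1^2/4$. Since $\sigma_\epsilon\sqrt d=d^{3.1}$, its norm exceeds $d^{3.05}$ with probability $1-o(1)$. By Markov's inequality for the first sum, each of the points has norm at least $d^3$ with probability $1-o(1)$. This is uniform over the points and over the individual losses. For large $d$, therefore,
\[
\E f(\bar x_K)-f^*\ge d^3/5,\qquad
\min_k\E\|\nabla f(x_k)\|=\|\nabla f(x_1)\|=\frac1{4\sqrt2}>0.17 .
\]
If all losses equal $f$, we may take $\sigma=0.01$, and all three claims fail.

To satisfy (U), put $u=\|\nabla f(x)\|<\frac14$ and $b=\sqrt{u^2+\gamma}$, both functions of $\|x\|$. Use the two losses $f(x)\pm H(\|x\|)$ equally often, where $H'=b-\gamma\ge u$. They are differentiable away from the origin, which is almost surely never visited. Their gradients are radial, and the normalized radial components average to
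\[
\frac12\Big[\Big(1-\frac\gamma{b+u}\Big)-\Big(1-\frac\gamma{b-u}\Big)\Big]=\frac{\gamma u}{b^2-u^2}=u .
\]
So (U) holds. We may take $\sigma=0.26$ and $B=1024$, and then $2\sigma/\sqrt B+\gamma<0.03$.
\end{proof}

\noindent\textbf{Impact of $\sigma_\epsilon$.}
The argument for J1 treats projection as post-processing. However, $A_k^\top$ acts before the noise is added, and its norm is unbounded.

\begin{proposition}\label{p3}
J1 fails for every choice of $C_1$ and $C_2$.
\end{proposition}
\begin{proof}
Take $d=p=\sigma_A=x_1=1$ and $K=2$. Fix $B\le n$ and an admissible $\varepsilon>0$, and write $q=B/n$ and $\tau=\sigma_\epsilon$. Let all losses in $\D$ be zero, and form $\D'$ by changing one to $\sqrt{1+x^2}$.

The output determines $Y=ga^2+\tau a\xi$, with $a,\xi$ independent standard Gaussians. Under $\D$ we have $g=0$. Under $\D'$, with probability $q$, $g$ equals a constant $b>0$. Conditioning on $a$ and expanding the square gives the density of $Y$ at $y>0$:
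\[
h_g(y)=\int_\R\exp\Big(-\frac{a^2}2-\frac{(y-ga^2)^2}{2\tau^2a^2}\Big)\frac{da}{2\pi\tau|a|}
=\frac{e^{gy/\tau^2}}{\pi\tau}\,\mathsf K_0\Big(\frac y\tau\sqrt{1+g^2/\tau^2}\Big).
\]
Here $\mathsf K_0(z)=\int_0^\infty e^{-z\cosh t}\,dt\sim\sqrt{\pi/(2z)}\,e^{-z}$ as $z\to\infty$.

Fix $M$ with $qe^{bM}/2\ge e^\varepsilon+1$, and let $I=[M\tau^2,(M+1)\tau^2]$. On $I$, the arguments of $\mathsf K_0$ for $g=b$ and $g=0$ differ by $\mathcal O(1/\tau)$. For large $\tau$ we thus have $h_b\ge\frac12e^{bM}h_0$ on $I$, and
\[
\Pr\nolimits_{\D'}[Y\in I]-e^\varepsilon\Pr\nolimits_{\D}[Y\in I]\ge\Pr\nolimits_{\D}[Y\in I]\ge e^{-(M+2)\tau}.
\]
J1 would bound the left side by $\delta=\exp(-\varepsilon^2\tau^2/(4C_2q^2))$, which is smaller for large $\tau$.
\end{proof}

\noindent\textbf{Limitation.}
As in~\cite{jiang}, the rates in the corollaries hold for fixed $\sigma_\epsilon$. They are not rates at a fixed privacy budget, because Theorem~\ref{t1} makes $\sigma_\epsilon$ grow with $K$. Proposition~\ref{p1} shows that the convex rate needs an extra hypothesis, but we do not claim that ours are the weakest possible. The constant in Theorem~\ref{t1} is not optimized.

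\section{Conclusions}
The non-convex rate of D2P2-SGD follows from the first two moments of its update and one inequality for a normalized random vector. The resulting bias is $\sigma+\gamma$, and no batch size improves the coefficient of $\sigma$ in the worst case. The exact second moment also shows that, for fixed $\eta$, $\sigma_A$ and $\sigma_\epsilon$, lowering $p$ does not reduce the mean squared size of the privacy noise in the update.

\appendix
\section{Appendix}
\subsection{Proof for privacy guarantee}
We first prove a moment bound of the kind used in~\cite{abadi,wang}.

\begin{lemma}\label{l3}
Let $0<q\le1$, $\rho>0$, $m\ge1$ and $m\rho^2\le1/96$. For $\|a\|,\|b\|\le\rho$, let $P$ and $Q$ be the densities of
$(1-q)\N(0,I)+q\N(a,I)$ and $(1-q)\N(0,I)+q\N(b,I)$. Then
\[
\E_Q(P/Q)^m\le\exp(408\,m^2q^2\rho^2).
\]
\end{lemma}
\begin{proof}
Put $\psi(t)=\ln(1-q+qe^t)$ and $t_a=\langle a,y\rangle-\|a\|^2/2$, and define $t_b$ likewise. Then $\ell=\ln(P(y)/Q(y))=\psi(t_a)-\psi(t_b)$. Let $T=|t_a|+|t_b|$. Since $0\le\psi'(t)\le\min\{1,qe^{|t|}\}$,
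\[
|\ell|\le\min\{T,\,qTe^T\}\le3qT+T^2 .
\]
The last step uses the second entry of the minimum for $T\le1$ and the first for $T>1$.

Let $U=T/\rho$. Under $Q$, the point $y$ is $z$ or $z+b$ with $z\sim\N(0,I)$. As $3\rho\le1$, we get $U\le|N_1|+|N_2|+1$, where $N_1,N_2$ are centered Gaussians of variance at most $1$. Thus $U^2\le3(N_1^2+N_2^2+1)$, and Cauchy--Schwarz gives $\E_Qe^{U^2/24}\le e^{1/8}\sqrt2<2$.

Put $u=mq\rho$. We have $e^t\le1+t+t^2e^{|t|}$, and $\E_Q\ell\le0$ by Jensen's inequality. Hence
\[
\E_Qe^{m\ell}\le1+u^2\,\E_Q\big[U^2\exp(2\rho U+3uU+m\rho^2U^2)\big].
\]
With $W=U^2/96$,
\[
U^2\le96e^{W-1},\qquad 2\rho U\le1+W,\qquad 3uU\le216u^2+W,\qquad m\rho^2U^2\le W .
\]
Since $\E_Qe^{4W}<2$, we conclude that $\E_Qe^{m\ell}\le1+192u^2e^{216u^2}\le e^{408u^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
Let $\D,\D'$ differ at index $i$. In each round, draw uniformly a set $S$ of $B-1$ indices other than $i$, and then an index $j\notin S\cup\{i\}$. Use the batch $S\cup\{i\}$ with probability $q$, and $S\cup\{j\}$ otherwise. This is a uniform batch. (If $B=n$, omit $j$ and read its gradient as $0$ below.)

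Let the transcript record $(S,j,A_k,y_k)$ for every round. It determines the iterates, so it suffices to prove that it is private. Given the past, $(S,j,A_k)$ has the same law under both datasets. Given these variables too, a common translation and rescaling turn the two laws of $y_k$ into the mixtures of Lemma~\ref{l3}, with
\[
a=\frac{\sqrt k}{B\sqrt p\,\sigma_\epsilon}\,A_k^\top\big[\phi(\nabla f(x_k,s_i))-\phi(\nabla f(x_k,s_j))\big]
\]
and with $b$ defined using $s_i'$ in place of $s_i$. The log-likelihood ratio of the transcript is the sum $\sum_k\ell_k$ of the corresponding log-ratios. All probabilities below are under $\D$.

Put $\rho^2=16\kappa\sigma_A^2K/(B^2\sigma_\epsilon^2)$, and call a round good if $\|a\|,\|b\|\le\rho$. The bracket above has norm at most $2$ and is independent of $A_k$. So each of the two conditions fails with probability at most
\[
\Pr[\chi_p^2>4p\kappa]\le e^{-p\kappa}\,\E e^{\chi_p^2/4}=2^{p/2}e^{-p\kappa}\le\frac\delta{4K}.
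\]
All rounds are therefore good except with probability at most $\delta/2$.

Let $m=1+2\Lambda/\varepsilon\le3\Lambda/\varepsilon$. The hypotheses give $\rho^2\le16\varepsilon^2/(Cq^2K\Lambda)$, and hence
\[
m\rho^2\le\frac{48}C\le\frac1{96},\qquad 408Km^2q^2\rho^2\le\frac{58752}C\,\Lambda\le\Lambda .
\]
Let $Z$ be the sum of $\ell_k$ over good rounds. Whether a round is good is decided before $y_k$ is drawn, and $\E_P(P/Q)^{m-1}=\E_Q(P/Q)^m$. Applying Lemma~\ref{l3} conditionally in each round gives $\E e^{(m-1)Z}\le e^\Lambda$. By Markov's inequality, $\Pr[Z>\varepsilon]\le e^{-\Lambda}=\delta/2$.

Thus $\Pr[\sum_k\ell_k>\varepsilon]\le\delta$. Outside this event the likelihood ratio is at most $e^\varepsilon$, which proves the theorem.
\end{proof}

\subsection{Proof for convex objectives}
\begin{proof}[Proof of Theorem~\ref{t2}]
Expand $\|x_k-x^*-\eta w_k\|^2$, take expectations and sum over $k$. By~\eqref{mom},
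\begin{equation}\label{reg}
\frac1K\sum_{k=1}^K\E\langle x_k-x^*,\E_kg_k\rangle\le R .
\end{equation}
In case (a), convexity bounds the inner product below by $f(x_k)-f^*$. In case (b), put $v=\nabla f(x_k,s)$ and $m_s=\inf_xf(x,s)$. Then
\[
\langle x_k-x^*,\phi(v)\rangle\ge\frac{f(x_k,s)-f(x^*,s)}{\|v\|+\gamma}
\ge\frac{f(x_k,s)-m_s}{G+\gamma}-\frac{f(x^*,s)-m_s}\gamma .
\]
Averaging over $s$ bounds the inner product in~\eqref{reg} below by $(f(x_k)-f^*-G\Gamma/\gamma)/(G+\gamma)$. In both cases, $f(\bar x_K)\le\frac1K\sum_kf(x_k)$ finishes the proof.
\end{proof}

\subsection{Proof for non-convex objectives}
\begin{proof}[Proof of Theorem~\ref{t3}]
Use smoothness, then~\eqref{mom} and Lemma~\ref{l1} with $v=\nabla f(x_k,s)$ for a uniform record $s$:
\begin{align*}
f(x_k)-\E_kf(x_{k+1})+\frac{L\eta^2}2\,\E_k\|w_k\|^2
&\ge\eta\,\langle\nabla f(x_k),\E_kw_k\rangle\\
&\ge\eta\big(\|\nabla f(x_k)\|-\sigma-\gamma\big).
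\end{align*}
Take expectations and sum over $k$. The left sides add up to at most $f(x_1)-f^*+L\eta^2KV/2$. Dividing by $\eta K$ proves the bound.

For the variant, apply Lemma~\ref{l1} instead to the unnormalized batch average, which has mean $\nabla f(x_k)$ and variance at most $\sigma^2/B$. The relations $\E_kw_k=\E_kg_k$ and $\sum_k\E\|w_k\|^2\le KV$ are unchanged.
\end{proof}

\end{document}
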